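\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\iA}{\boldsymbol{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cost}{cost}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Inapproximability of the radius of AE regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an $n\times n$ interval matrix in which some entries are quantified existentially, while all the others are quantified universally and have a common radius. The radius of AE regularity is the value of this common radius at which AE regularity is lost. Without existential entries, it can be approximated within a constant factor in polynomial time. We prove that in general it is NP-hard to approximate within the factor $2^{n^{1-\eps}}$ for every fixed $\eps>0$. This holds even if the existential entries lie on the diagonal and the midpoints are from $\{0,\pm\frac12,\pm1\}$, a case in which the factor $(2n)^n$ is attainable. It is also NP-hard to distinguish a radius greater than $n^{-4}$ from a radius of at most $n^{-\Omega(\log\log n)}$. Unless $\mathsf{P}=\mathsf{NP}$, these bounds limit every polynomial sufficient condition for AE regularity. For the conditions obtained by reversing the order of quantifiers, an explicit example shows an exponential loss unconditionally. The factor $2^{n^{1-\eps}}$ is NP-hard also for the decentralized fixed mode radius from control theory.
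\end{abstract}

\textbf{Keywords:}\textit{ Interval computation, AE regularity, regularity radius, hardness of approximation, fixed modes.}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Regularity of an interval matrix is co-NP-hard to check \cite{PolRoh}, and so it is usually verified by sufficient conditions. These conditions are provably good. For instance, the classical spectral radius test succeeds whenever an $n\times n$ interval matrix stays regular after its radii are multiplied by $(3+2\sqrt2)n$; see Rump \cite{Rump}. Hlad\'{\i}k \cite{Hla} extended regularity to $\forall\exists$-quantified matrices, called the new property AE regularity, and found several polynomially recognizable classes of matrices having it. We ask how far such sufficient conditions can be improved. It turns out that no guarantee resembling that of Rump is possible unless $\mathsf{P}=\mathsf{NP}$.

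We write $[n]=\{1,\dots,n\}$, and logarithms are binary. The submatrix of $A$ with rows $I$ and columns $J$ is $A_{IJ}$, and $A_J$ consists of the columns $J$. Singular values are ordered as $\sigma_1\geq\sigma_2\geq\cdots$. An interval matrix is a set of matrices whose entries vary independently in given compact intervals. Suppose that each entry of a square interval matrix is declared either universal or existential. The matrix is \emph{AE regular} if every choice of the universal entries can be completed to a nonsingular matrix by some choice of the existential ones.

\begin{definition}
Let $A\in\R^{n\times n}$, and let $P\subseteq[n]\times[n]$ be a set of positions, called a \emph{pattern}. For $\delta\geq0$, let $\iA_\delta$ be the interval matrix with the existential entries $[-1,1]$ on $P$ and the universal entries $[a_{ij}-\delta,a_{ij}+\delta]$ outside $P$. The \emph{radius of AE regularity} is
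$$
r(A,P):=\inf\{\delta\geq0;\ \iA_\delta\mbox{ is not AE regular}\}.
$$
\end{definition}

A polynomial vanishing on a box with nonempty interior vanishes identically. Hence the radius does not change if $[-1,1]$ is replaced by other nondegenerate intervals, or by $\R$.

For $P=\emptyset$ we obtain the usual regularity radius, surveyed in \cite{HarHla}. For nonsingular $A$, it equals $1/\|A^{-1}\|_{\infty,1}$ and is NP-hard to compute \cite{PolRoh}, but it can be approximated within a constant factor \cite{AloNao}. We are not aware of an earlier hardness result for $r(A,P)$ beyond those inherited from this case. A closely related quantity is the fixed mode radius of Vaz and Davison \cite{VazDav}, relaxations of which are studied in \cite{Ala}. NP-hardness is known for the controllability radius under affinely structured perturbations \cite{Zha}. Our perturbations have no such structure, as all universal entries vary independently and by the same amount.

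We call an instance $(A,P)$ \emph{simple} if the entries of $A$ are from $\{0,\pm\frac12,\pm1\}$ and $P$ is a proper subset of the diagonal. Our main result, Theorem~\ref{thmMain}, gives a constant $\gamma>0$ such that it is NP-hard to distinguish
$$
r(A,P)>\delta\qquad\mbox{from}\qquad r(A,P)\leq\delta^{\gamma\log\log n}
$$
for simple instances, both for $\delta=n^{-4}$ and for $\delta=2^{-n^{1-\eps}}$ with a fixed rational $\eps\in(0,1)$. Thus, unless $\mathsf{P}=\mathsf{NP}$, not even the number of digits to which the data must be known can be estimated within a constant factor in polynomial time. In contrast, the equality $r(A,P)=0$ is polynomially decidable.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Characterization by singular values}

For $I,J\subseteq[n]$ put $d(I,J):=|I|+|J|-n$. We say that $(I,J)$ is \emph{admissible} if $I\times J$ is disjoint from $P$ and $d(I,J)\geq1$. The following theorem is, in substance, Conjecture~1 of \cite{Hla}. It was known earlier in the language of partial and mixed matrices.

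\begin{theorem}[Hartfiel and Loewy \cite{HarLoe}; see also \cite{Mur}]\label{thmHL}
All matrices that agree with $A$ outside $P$ are singular if and only if $\rank(A_{IJ})<d(I,J)$ for some admissible $(I,J)$.
\end{theorem}

For rational $A$, this property can be decided in polynomial time \cite{Gee,Mur}. Following the idea of Vaz and Davison \cite{VazDav}, we make it quantitative by putting
$$
s(A,P):=\min\{\sigma_{d(I,J)}(A_{IJ});\ (I,J)\mbox{ is admissible}\},
$$
where the minimum of the empty set is $\infty$.

\begin{lemma}\label{lmmSing}
We have $s(A,P)/n\leq r(A,P)\leq s(A,P)$. In the definition of $s(A,P)$, it is enough to consider the inclusion-maximal admissible $(I,J)$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thmHL}, $r(A,P)$ is the least value of $\max_{i,j}|\Delta_{ij}|$ such that $\rank(A_{IJ}+\Delta)<d(I,J)$ for some admissible $(I,J)$. By the Eckart--Young theorem, $s(A,P)$ is the least value of $\|\Delta\|_2$ under the same condition. Now use $\|\Delta\|_2/n\leq\max_{i,j}|\Delta_{ij}|\leq\|\Delta\|_2$.

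Adding an index to $I$ or $J$ increases $d=d(I,J)$ by one. By interlacing, $\sigma_{d+1}$ of the larger submatrix is at most $\sigma_d$ of the smaller one.
\end{proof}

For simple instances, this gives a crude approximation. We will see that it can hardly be improved.

\begin{theorem}\label{thmUpper}
For simple instances, $r(A,P)$ can be approximated within the factor $(2n)^n$ in polynomial time.
\end{theorem}

\begin{proof}
The case $r(A,P)=0$ is recognized in polynomial time, so let $r(A,P)>0$. Some row has no existential entry and can be perturbed to zero, whence $r(A,P)\leq1$. If $(I,J)$ is admissible and $d=d(I,J)$, then $A_{IJ}$ has a nonzero minor of order $d$. Its absolute value is at least $2^{-d}$, and so $\sigma_1\cdots\sigma_d\geq2^{-d}$. Since $\sigma_1\leq n$, we get $\sigma_d\geq2^{-n}n^{1-n}$. By Lemma~\ref{lmmSing}, $(2n)^{-n}\leq r(A,P)\leq1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
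\section{Reversed quantifiers}

The tests for AE M-matrices and AE H-matrices in \cite{Hla} produce one choice of the existential entries that works for all choices of the universal ones. The sufficient condition for AE inverse nonnegativity given there is of the same kind. Every such condition loses an exponential factor, however the existential entries are chosen and however regularity is then verified.

\begin{theorem}\label{thmRev}
Let $n\geq3$ and $P=\{(i,i+1);\ i<n\}$. Let $a_{ii}=\frac12$ for $i\leq n$, let $a_{i,i+2}=1$ for $i\leq n-2$, and let the other entries of $A$ be zero. Then $r(A,P)=\frac12$. However, if $\delta\geq2^{(1-n)/2}$ and the existential entries of $\iA_\delta$ are fixed at any real values, then the resulting interval matrix contains a singular matrix.
\end{theorem}

\begin{proof}
Let $(I,J)$ be admissible. For each $i<n$, at most one of the relations $i\in I$ and $i+1\in J$ holds. Since $|I|+|J|\geq n+1$, exactly one of them holds, and moreover $n\in I$, $1\in J$ and $d(I,J)=1$. Thus the least element of $I$ belongs to $J$, and $A_{IJ}$ contains an entry $\frac12$. By Theorem~\ref{thmHL}, AE regularity fails only if some such submatrix can be perturbed to zero. Hence $r(A,P)\geq\frac12$, and the last row gives equality.

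Now let $T$ agree with $A$ outside $P$. Then $\det(T)=2^{-n}$. Deleting the last two rows and the first two columns of $T$ leaves a lower triangular matrix with unit diagonal. By Jacobi's identity, the minor of $T^{-1}$ with rows $1,2$ and columns $n-1,n$ is $\pm2^n$. So there are $i\leq2$ and $j\geq n-1$ with $|(T^{-1})_{ij}|\geq2^{(n-1)/2}$. The position $(j,i)$ is universal, and subtracting $1/(T^{-1})_{ij}$ from this entry makes $T$ singular.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Inapproximability}

We now turn to arbitrary polynomial methods. For $\tau\geq0$, let $\rank_\tau(M)$ be the number of singular values of $M$ greater than $\tau$. This numerical rank is at most $\rank(M)$, and it is additive over the blocks of a block diagonal matrix. By interlacing, deleting a column either keeps it or decreases it by one. Unlike the ordinary rank, it is not a submodular function of the set of columns. This leaves room for a hardness result, even though the condition of Theorem~\ref{thmHL} is easy to check.

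%%%
\subsection{Label cover}

An instance of \emph{label cover} consists of a bipartite graph with parts $U,V$ and a nonempty multiset of edges $E$, a finite alphabet $\Sigma$, and a relation $R_e\subseteq\Sigma\times\Sigma$ for each edge $e$. A labeling $\lambda\colon U\cup V\to\Sigma$ satisfies the edge $e=uv$ if $(\lambda(u),\lambda(v))\in R_e$. The instance is \emph{satisfiable} if some labeling satisfies all edges.

We use the following special case of the two-query PCP theorem with subconstant error. In that theorem, $\log|\Sigma|$ is polynomial in the reciprocal of the error.

\begin{theorem}[Moshkovitz and Raz \cite{MosRaz}]\label{thmMR}
There are a constant $\beta\in(0,1]$ and a polynomial reduction that maps a 3SAT formula of sufficiently large size $N$ to a label cover instance with $|\Sigma|\leq2^{\sqrt{\log N}}$ as follows. If the formula is satisfiable, then so is the instance. Otherwise, every labeling satisfies at most a $(\log N)^{-\beta}$ fraction of the edges.
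\end{theorem}

A \emph{list} is a nonempty subset of $\Sigma$. Lists $\Lambda$ at $u$ and $\Lambda'$ at $v$ are \emph{compatible} on $e=uv$ if $\Lambda\times\Lambda'$ meets $R_e$. An instance is \emph{$\ell$-list satisfiable} if the vertices can be given lists of size at most $\ell$ that are compatible on all edges. In this case, a random choice from the lists shows that some labeling satisfies at least an $\ell^{-2}$ fraction of the edges. Decoding to short lists is a standard technique; our use of it is close in spirit to \cite{AGH}. The task is to enforce short lists by means of singular values.

%%%
\subsection{An auxiliary matrix}

Fix an alphabet $\Sigma$ and integers $L,q\geq1$. A \emph{node} of \emph{level} $j\in\{0,\dots,L-1\}$ is a pair $(j,\Lambda)$, where $\Lambda$ is a list of size at most $2^j$. There is an \emph{arc} from $(j,\Lambda)$ to $(j+1,\Lambda')$ whenever both are nodes and $\Lambda\subseteq\Lambda'$. In addition, each node of level $L-1$ has one arc to a sink $\bot$, which is not counted as a node. Let $\nu$ be the number of nodes and $\alpha$ the number of arcs.

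Every node $a$ has outdegree $\deg(a)\geq1$. The essential property is that any two nodes of the same level have a common out-neighbor: either the node of the next level carrying the union of their lists, or the sink. We regard each node as reachable from itself. A set of nodes is \emph{closed} if it contains all nodes reachable from it.

Introduce variables $y_{a,0},\dots,y_{a,q}$ for each node $a$, put $y_{\bot,0}:=0$, and consider the linear forms
\begin{align}
&y_{a,i}-\tfrac12y_{a,i-1}&&\mbox{for each node $a$ and $i\in[q]$},\label{eqChain}\\
&y_{b,0}-y_{a,q}&&\mbox{for each arc from $a$ to $b$}.\label{eqArc}
\end{align}
Their number is $g:=q\nu+\alpha$. Write their coefficient vectors as the columns of a matrix with $(q+1)\nu$ rows. For each node $a$, append $\deg(a)-1$ zero rows, called the \emph{spare rows} of $a$. This adds $\alpha-\nu$ rows, so the result is a square matrix $G$ of order $g$. We identify arcs with their columns.

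For a closed set $T$, let $F(T)$ consist of all columns \eqref{eqChain} and of the arcs with tail in $T$. Let $Z(T)$ be the set of spare rows of the nodes in $T$. Then
\begin{align}\label{eqCount}
|F(T)|-|Z(T)|=q\nu+|T|.
\end{align}
Finally, put
$$
\tau_0:=\frac{2^{-q}}{10\sqrt g},\qquad \tau_1:=\sqrt g\,2^{-qL}.
$$
The next lemma says that among the first $q\nu+|T|$ singular values of $G_{F(T)}$, at most one lies below $\tau_0$, and that a single node of level $0$ pushes one of them down to $\tau_1$.

\begin{lemma}\label{lmmAux}
Let $T$ be a closed set.
\begin{enumerate}[(i)]
\item
If $0\leq\tau<\tau_0$, then $\rank_\tau(G_{F(T)})\geq q\nu+|T|-1$, and $\rank_\tau(G_{F(\emptyset)})=q\nu$.
\item
If $T$ contains a node of level $0$, then $\rank_{\tau_1}(G_{F(T)})\leq q\nu+|T|-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $T$ is closed, $G_{F(T)}$ is block diagonal up to permutations and zero rows. Each node outside $T$ gives a $(q+1)\times q$ block formed by its columns \eqref{eqChain}. This block is an isometry minus one half of an isometry, so its $q$ singular values are at least $\frac12>\tau_0$. This settles the case $T=\emptyset$.

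If $T\neq\emptyset$, there is one more block $H$, with $h:=(q+1)|T|\leq g$ rows and at least $h$ columns. As $q(\nu-|T|)+h=q\nu+|T|$, it suffices to show that $\sigma_{h-1}(H)\geq\tau_0$ for (i), and that $\sigma_h(H)\leq\tau_1$ for (ii).

(i) Let $a_0$ be a node of the lowest level occurring in $T$. Take any $y\in\R^h$ with $y_{a_0,0}=0$, and put $\eta:=\|H^Ty\|_\infty$. From \eqref{eqChain} we get by induction
\begin{align}\label{eqEst1}
|y_{a,i}-2^{-i}y_{a,0}|\leq2\eta\qquad(a\in T,\ 0\leq i\leq q).
\end{align}
Together with \eqref{eqArc}, this yields
\begin{align}\label{eqEst2}
|y_{b,0}-2^{-q}y_{a,0}|\leq3\eta\qquad\mbox{for each arc from $a\in T$ to $b$}.
\end{align}
Fix a path from $a_0$ to the sink. By \eqref{eqEst2} and induction, $|y_{a',0}|\leq6\eta$ for all nodes $a'$ on this path.

Let $a\in T$ be arbitrary. The path contains a node $a'$ of the same level, and $a,a'$ have a common out-neighbor. Applying \eqref{eqEst2} to the two arcs, we obtain $|y_{a,0}-y_{a',0}|\leq6\cdot2^q\eta$. Hence, by \eqref{eqEst1},
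$$
|y_{a,i}|\leq(6\cdot2^q+6+2)\eta\leq10\cdot2^q\eta\qquad(0\leq i\leq q).
$$
Therefore $\|H^Ty\|_2\geq\tau_0\|y\|_2$ on a subspace of dimension $h-1$. The Courant--Fischer theorem gives $\sigma_{h-1}(H)\geq\tau_0$.

(ii) Put $y_{a,i}:=2^{-jq-i}$ for each $a\in T$ of level $j$. Then $\|y\|_2\geq1$, since $T$ has a node of level $0$. All forms belonging to $H$ vanish at $y$, except for the arcs to the sink, whose value is $-2^{-qL}$. Thus $\|H^Ty\|_2\leq\tau_1\|y\|_2$.
\end{proof}

%%%
\subsection{The reduction}

Consider a label cover instance with $t:=|U|+|V|$ vertices, and let $G$ be as above. Put
$$
k:=tg+t-1.
$$
Take two copies of $\R^k$, the \emph{left} and the \emph{right} space. Split the coordinates of each into $t$ blocks of size $g$, one for every vertex, and a \emph{border} of size $t-1$. For $w\in U$, denote the left block of $w$ by $X_w$ and its right block by $Y_w$. For $w\in V$ do the opposite, so that $X_w$ is right and $Y_w$ is left.

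The coordinates of $X_w$ are indexed by the rows of $G$, and those of $Y_w$ by its columns. For a column $f$, let $G^w_f$ be its copy in $X_w$, and let $e^w_f$ be the corresponding unit vector of $Y_w$. For a spare row $z$, let $x^w_z$ be the corresponding unit vector of $X_w$. Here, unit vectors always mean coordinate vectors. We form the following \emph{pairs}, each consisting of one left and one right vector:
\begin{enumerate}[(a)]
\item
$\{G^w_f,e^w_f\}$ for each vertex $w$ and each column $f$;
\item
$\{x^w_z,e^w_f\}$ for each vertex $w$, each arc $f$, and each spare row $z$ of a node reachable from the tail of $f$;
\item
$\{e^u_f,e^v_{f'}\}$ for each edge $uv$ and all arcs $f,f'$ whose tails carry lists that are not compatible on this edge;
\item
each unit vector of either border together with each unit vector of the opposite space.
\end{enumerate}
Let $m$ be the number of pairs. Let the $i$th columns of $B,C\in\R^{k\times m}$ be the left and the right vector of the $i$th pair, respectively. Define $n:=k+m$ and
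\begin{align}\label{eqInst}
A:=\begin{pmatrix}0&B\\C^T&0\end{pmatrix},\qquad
P:=\{(k+i,k+i);\ i\in[m]\}.
\end{align}
This instance is simple.

\begin{lemma}\label{lmmRed}
If the label cover instance is satisfiable, then $r(A,P)\leq\sqrt n\,2^{-qL}$. If it is not $2^{L-1}$-list satisfiable, then $r(A,P)\geq2^{-q}/(10n^{3/2})$.
\end{lemma}

\begin{proof}
The maximal admissible $(I,J)$ are given by $I=[k]\cup(k+\bar S)$ and $J=[k]\cup(k+S)$, where $S\subseteq[m]$ and $\bar S=[m]\setminus S$. For them,
\begin{align}\label{eqSub}
d(I,J)=k,\qquad A_{IJ}=\begin{pmatrix}0&B_S\\(C_{\bar S})^T&0\end{pmatrix}.
\end{align}
We view $S$ as a selection of one vector from each pair: the left one for $i\in S$, and the right one otherwise. Put
$$
\cost_\tau(S):=\rank_\tau(A_{IJ})=\rank_\tau(B_S)+\rank_\tau(C_{\bar S}).
$$
For $\tau=0$, this is the expression from Edmonds' matroid intersection theorem \cite{Edm}. By Lemma~\ref{lmmSing}, $s(A,P)>\tau$ if and only if $\cost_\tau(S)\geq k$ for every $S$. By the same lemma and $g\leq n$, it suffices to prove $s(A,P)\leq\tau_1$ in the first case and $s(A,P)\geq\tau_0$ in the second.

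Notice that the following groups of vectors have pairwise disjoint supports: the border vectors and, for each $w$ separately, the vectors $G^w_f$, the vectors $x^w_z$, and the vectors $e^w_f$. So the numerical rank is additive over these groups.

\emph{The first case.}
Let $\lambda$ satisfy all edges, and let $T_w$ be the set of nodes reachable from $(0,\{\lambda(w)\})$. Consider the unit vectors of both borders and, for each $w$, the vectors
$$
G^w_f\ \ (f\in F(T_w)),\qquad
e^w_f\ \ (f\notin F(T_w)),\qquad
x^w_z\ \ (z\in Z(T_w)).
$$
Every pair contains one of them. This is clear for (a) and (d). For (b), if $f\in F(T_w)$, then $z\in Z(T_w)$ because $T_w$ is closed. For (c), all lists in $T_w$ contain $\lambda(w)$, so $f\in F(T_u)$ and $f'\in F(T_v)$ cannot hold together.

Select such a vector from each pair, taking a border vector in (d). Each $G^w_f$ with $f\in F(T_w)$ is then selected exactly once. The other vectors may be selected repeatedly, which does not increase their rank. By \eqref{eqCount} and Lemma~\ref{lmmAux}(ii),
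\begin{align*}
\cost_{\tau_1}(S)
&\leq2(t-1)+\sum_w\Big(g-|F(T_w)|+|Z(T_w)|+\rank_{\tau_1}(G_{F(T_w)})\Big)\\
&\leq2(t-1)+t(g-1)=k-1.
\end{align*}
Hence $s(A,P)\leq\tau_1$.

\emph{The second case.}
Let $0\leq\tau<\tau_0$, and let $S$ be any selection. If some border unit vector is selected in no pair, then by (d) all $k$ unit vectors of the opposite space are selected, and $\cost_\tau(S)\geq k$ since $\tau<1$. So we may assume that all $2(t-1)$ border unit vectors are selected.

Let $F_w$ be the set of columns $f$ such that $e^w_f$ is selected in no pair. Let $T_w$ be the set of nodes reachable from the tails of the arcs in $F_w$. Then $T_w$ is closed and $F_w\subseteq F(T_w)$. By (a), the vectors $G^w_f$ with $f\in F_w$ are selected. By (b), so are the vectors $x^w_z$ with $z\in Z(T_w)$. Keep one copy of each of these vectors, of each $e^w_f$ with $f\notin F_w$, and of each border unit vector, and discard the rest. We get
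\begin{align*}
\cost_\tau(S)
&\geq2(t-1)+\sum_w\Big(g-|F_w|+|Z(T_w)|+\rank_\tau(G_{F_w})\Big)\\
&\geq2(t-1)+\sum_w\Big(g-|F(T_w)|+|Z(T_w)|+\rank_\tau(G_{F(T_w)})\Big),
\end{align*}
where the second step holds because one more column raises the numerical rank by at most one. By \eqref{eqCount} and Lemma~\ref{lmmAux}(i), each term of the last sum is at least $g-1$, and it equals $g$ if $T_w=\emptyset$.

Suppose that all $T_w$ are nonempty. Choose an arc $f_w\in F_w$ for each $w$, and give $w$ the list carried by its tail. For an edge $uv$, neither $e^u_{f_u}$ nor $e^v_{f_v}$ is selected, so they do not form a pair (c). The lists are therefore compatible on all edges. Their sizes are at most $2^{L-1}$, which contradicts the assumption. Thus some $T_w$ is empty, and
$$
\cost_\tau(S)\geq2(t-1)+t(g-1)+1=k.
$$
As $\tau<\tau_0$ was arbitrary, $s(A,P)\geq\tau_0$.
\end{proof}

It remains to choose the parameters. The number $q$ sets the scale of the radius, and $L$ sets the gap in the exponent.

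\begin{theorem}\label{thmMain}
There is a constant $\gamma>0$ with the following property. Let $\delta(n)=n^{-4}$, or let $\delta(n)=2^{-n^{1-\eps}}$ for a fixed rational $\eps\in(0,1)$. Then 3SAT formulas can be transformed in polynomial time to simple instances $(A,P)$, whose order $n$ tends to infinity with the size of the formula, such that
\begin{align*}
r(A,P)&\leq\delta(n)^{\gamma\log\log n}&&\mbox{if the formula is satisfiable},\\
r(A,P)&>\delta(n)&&\mbox{otherwise}.
\end{align*}
\end{theorem}

\begin{proof}
By padding, we may assume that the size $N$ of the formula is large. Apply Theorem~\ref{thmMR}, where $\beta$ can be taken rational, and put
$$
L:=\big\lfloor\tfrac\beta2\log\log N\big\rfloor,\qquad
\ell:=2^{L-1}\leq\tfrac12(\log N)^{\beta/2}.
$$
Since $\ell^{-2}>(\log N)^{-\beta}$, an unsatisfiable formula gives an instance that is not $\ell$-list satisfiable. Since $\ell\leq\sqrt{\log N}$, the number of nodes is $\nu\leq L|\Sigma|^\ell\leq LN$.

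Let $n_q$ be the order of the matrix \eqref{eqInst} for a given $q$. There are $tg$ pairs (a) and $(t-1)(2tg+t-1)$ pairs (d). The number of pairs (b) and (c) is at most $(t+|E|)\alpha^2$ and does not depend on $q$. So $n_q$ is an affine function of $q$ with nonnegative coefficients. In particular,
$$
L\leq n_1\leq n_q\leq qn_1,
$$
and $n_1$ is polynomially bounded in $N$.

Put $\varphi(n):=\log(1/\delta(n))$, and let $q$ be the least positive integer with $\varphi(n_q)\leq4q$. For large $n$ we have $\varphi(n)\leq n^{1-\eps}$, where we take $\eps=\frac12$ if $\delta(n)=n^{-4}$. Every integer $p\geq n_1^{1/\eps}$ satisfies $(pn_1)^{1-\eps}\leq p$. Hence $q\leq\lceil n_1^{1/\eps}\rceil$, and the construction takes polynomial time.

Write $n:=n_q$ and $\delta:=\delta(n)$. For large $N$ we have $q\geq2$, so minimality of $q$ gives $\varphi(n)\geq\varphi(n_{q-1})>4(q-1)\geq2q$. Therefore
$$
\delta^{1/2}\leq2^{-q}\leq\delta^{1/4}.
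$$
Moreover, $\delta\leq n^{-4}$ and $n>100$ for large $N$. If the formula is unsatisfiable, Lemma~\ref{lmmRed} yields
$$
r(A,P)\geq\frac{\delta^{1/2}}{10n^{3/2}}\geq\frac{n^2\delta}{10n^{3/2}}>\delta.
$$
If it is satisfiable, the lemma yields $r(A,P)\leq\sqrt n\,\delta^{L/4}\leq\delta^{(L-1)/4}$. Finally, $\log\log n\leq\log\log N+O(1)$, and so $(L-1)/4\geq\gamma\log\log n$ for $\gamma:=\beta/9$ and large $N$.
\end{proof}

%%%
\subsection{Bounds and sufficient conditions}

\begin{corollary}\label{corApprox}
Let $\eps\in(0,1)$ be fixed. Unless $\mathsf{P}=\mathsf{NP}$, no polynomial algorithm computes, for all simple instances of order $n\geq4$, a number $\rho$ such that
$$
2^{-n^{1-\eps}}\,r(A,P)^{\,1+\frac\gamma2\log\log n}\leq\rho\leq r(A,P).
$$
In particular, approximating $r(A,P)$ within the factor $2^{n^{1-\eps}}$ is NP-hard.
\end{corollary}

\begin{proof}
By decreasing $\eps$, we may assume that it is rational. Use Theorem~\ref{thmMain} with $\delta=2^{-n^{1-\eps}}$. A satisfiable formula gives $\rho\leq\delta^{\gamma\log\log n}$. An unsatisfiable one gives $\rho>\delta^{2+\frac\gamma2\log\log n}$, which is larger for large $n$. The last claim follows since $r(A,P)\leq1$.
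\end{proof}

By Theorem~\ref{thmUpper}, the exponent $1-\eps$ cannot be replaced by $1+\eps$. In terms of sufficient conditions, the result reads as follows.

\begin{corollary}\label{corSuff}
Fix an integer $c\geq4$ and a rational $\eps\in(0,1)$. Consider a sufficient condition for AE regularity that can be checked in polynomial time, and assume $\mathsf{P}\neq\mathsf{NP}$. Then each of the following occurs for infinitely many simple instances:
\begin{enumerate}[(i)]
\item
the condition fails for $\iA_\theta$ with $\theta=n^{-c}$, although $\iA_{n^{-4}}$ is AE regular;
\item
the condition fails for $\iA_\theta$ with $\theta=4^{-\lceil n^{1-\eps}\rceil}$, although this matrix stays AE regular when all universal radii are multiplied by $2^{n^{1-\eps}}$.
\end{enumerate}
If $\mathsf{NP}\neq\mbox{\rm co-}\mathsf{NP}$, the same holds for every sufficient condition that can be checked in polynomial time from a certificate of polynomial size.
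\end{corollary}

\begin{proof}
Use Theorem~\ref{thmMain} with $\delta=n^{-4}$ for (i) and $\delta=2^{-n^{1-\eps}}$ for (ii). A large satisfiable formula gives $r(A,P)<\theta$, so the condition fails for $\iA_\theta$. An unsatisfiable formula gives $r(A,P)>\delta$, and in (ii) we have $\delta\geq2^{n^{1-\eps}}\theta$. If there were only finitely many instances as claimed, then a large formula would be unsatisfiable exactly when the condition holds for $\iA_\theta$. Unsatisfiability would then belong to $\mathsf{P}$, or to $\mathsf{NP}$, respectively.
\end{proof}

The last part covers, for example, conditions in which suitable preconditioners or polynomially many choices of the existential entries are supplied for free, provided that they have polynomial size.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Special classes}

%%%
\subsection{Structured patterns}

In the structured classes treated in \cite{Hla}, the existential entries fill a single rectangular block. We determine how far this restriction can be relaxed while the radius remains approximable.

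Let $\mu(P)$ be the largest $p$ such that some $p\times p$ submatrix has exactly one position of $P$ in each row and each column. This is the induced matching number of $P$ viewed as a bipartite graph. A rectangular block has $\mu(P)=1$.

\begin{theorem}\label{thmDich}
Let $\mathcal{P}$ be a class of square patterns closed under permuting rows, permuting columns, passing to square submatrices, and appending a row and a column without existential entries. Consider the instances $(A,P)$ with rational $A$ and $P\in\mathcal{P}$.
\begin{enumerate}[(i)]
\item
If $\mu$ is bounded on $\mathcal{P}$, then $r(A,P)$ can be approximated within the factor $2n$ in polynomial time.
\item
Otherwise, it is NP-hard to approximate within the factor $2^{n^{1-\eps}}$ for every fixed $\eps\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We use a standard counting argument. For a set of rows $I$, let $\Gamma(I)$ be the set of columns in which these rows meet $P$. A maximal admissible $(I,J)$ is determined by $\Gamma(I)$, since $J=[n]\setminus\Gamma(I)$ and $I=\{i;\ \Gamma(\{i\})\subseteq\Gamma(I)\}$. Choose a minimal $I_0\subseteq I$ with $\Gamma(I_0)=\Gamma(I)$. Each row of $I_0$ meets $P$ in a column in which no other row of $I_0$ does, whence $|I_0|\leq\mu(P)$. So all maximal admissible $(I,J)$ are found by inspecting at most $(n+1)^{\mu(P)}$ sets $I_0$. A singular value of a rational matrix can be computed within the factor $2$ in polynomial time, and Lemma~\ref{lmmSing} applies.

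(ii) By the closure properties, $\mathcal{P}$ contains the patterns of all simple instances. Now use Corollary~\ref{corApprox}.
\end{proof}

%%%
\subsection{Fixed modes}

Consider a control system $\dot x=A_0x+Bu$, $y=C^Tx+Du$ with $k$ states and $m$ stations, where the $i$th station observes the scalar $y_i$ and controls the scalar $u_i$. A \emph{fixed mode} is an eigenvalue of $A_0$ that no such decentralized feedback can move. By \cite{AndCle,DavCha}, a number $\zeta\in\C$ is a fixed mode if and only if
\begin{align}\label{eqFixed}
\rank\begin{pmatrix}A_0-\zeta I_k&B_S\\(C_{\bar S})^T&D_{\bar SS}\end{pmatrix}<k
\qquad\mbox{for some }S\subseteq[m].
\end{align}
The \emph{fixed mode radius}, going back to \cite{VazDav}, is the infimum of the spectral norms of those perturbations of $\left(\begin{smallmatrix}A_0&B\\C^T&D\end{smallmatrix}\right)$ that create a fixed mode. Whether a given unrepeated mode is fixed can be decided efficiently \cite{LavSoj}. The radius behaves differently.

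\begin{theorem}\label{thmFixed}
For every fixed $\eps\in(0,1)$, the fixed mode radius is NP-hard to approximate within the factor $2^{(k+m)^{1-\eps}}$. This holds for real as well as for complex perturbations, even if $A_0=0$, $D=0$, and the entries of $B,C$ are from $\{0,\pm\frac12,\pm1\}$.
\end{theorem}

\begin{proof}
Take $B,C$ from \eqref{eqInst} and $A_0=0$, $D=0$, and let $\varrho$ be the fixed mode radius. By \eqref{eqSub} and the Eckart--Young theorem, a real perturbation of norm $s(A,P)$ makes $\zeta=0$ a fixed mode. So $\varrho\leq s(A,P)$.

Conversely, let \eqref{eqFixed} hold after a complex perturbation $\Delta$. Then the upper left block is singular, which implies $|\zeta|\leq\|\Delta\|_2$. The matrix in \eqref{eqFixed} thus differs from the matrix in \eqref{eqSub} by at most $2\|\Delta\|_2$ in norm. Hence $s(A,P)\leq2\varrho$.

By Lemma~\ref{lmmSing}, $r(A,P)/2\leq\varrho\leq n\,r(A,P)$, where $n=k+m$. The claim follows from Theorem~\ref{thmMain}, applied with a rational number in $(0,\eps)$ in place of $\eps$.
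\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

For simple instances, and unless $\mathsf{P}=\mathsf{NP}$, the best approximation factor for the radius of AE regularity attainable in polynomial time lies between $2^{n^{1-\eps}}$ and $(2n)^n$. Sufficient conditions with guarantees like those for ordinary regularity are therefore possible only for restricted classes. For a common universal radius, Theorem~\ref{thmDich} tells which closed classes of patterns admit them.

We have not determined the best power of the radius that can be certified in polynomial time. Our lower bound on the exponent has order $\log\log n$, because the auxiliary matrix enumerates all lists of size up to $2^{L-1}$. We leave open whether it can be raised to $\log n$, or to a positive power of $n$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
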